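\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\tAL}{\hat\theta_{\mathrm{AL}}}
\newcommand{\aAL}[1]{\hat\alpha_{\mathrm{AL},#1}}
\newcommand{\tor}{\hat\theta_{\mathrm{oracle}}}
\newcommand{\bX}{\hat{\boldsymbol\beta}_X}
\newcommand{\bY}{\hat{\boldsymbol\beta}_Y}
\newcommand{\Cn}{\hat{\mathbf C}_n}
\DeclareMathOperator{\sgn}{sgn}

\title{\Large\bf A Short Proof of Selection Consistency for Adaptive
Penalization in Two-Sample Mendelian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

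\begin{document}
\maketitle

\begin{abstract}
Mendelian randomization (MR) can be biased when some genetic instruments act
directly on the outcome. The MR-ALasso estimator of Qasim, Wang and Bhatt looks
for these invalid instruments in two-sample summary data, and their main
theoretical result is that it selects exactly the invalid set with probability
tending to one. Their proof relies on the asymptotic theory of the adaptive
Lasso. We give a short, self-contained proof that uses only scalar
inequalities. Each variant contributes a truncated score, and the scores sum to
zero. If the fitted causal effect lies among the valid ratio estimates, the
valid scores are small. If it does not, they share a sign and are bounded by the
invalid scores that balance them. This yields a finite-sample condition for
exact selection, from which selection consistency and the oracle property follow
by comparing orders of magnitude. The proof covers every minimizer, requires no
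limiting Gram matrix, and weakens the tuning condition $\lambda_n=o(\sqrt n)$ to
$\lambda_n=o(n)$.
\end{abstract}

\section{Introduction}

Mendelian randomization (MR) estimates the effect of an exposure on an outcome
by treating genetic variants as instruments \citep{DaveySmith2003}. In the
two-sample design, the data are the associations of each variant with the
exposure and with the outcome, taken from separate studies. The quotient of the
two associations is the ratio estimate of that variant, and inverse-variance
weighting (IVW) averages these ratios \citep{Burgess2013}. A variant with a
direct, or pleiotropic, effect on the outcome is an invalid instrument. Its
ratio estimate has the wrong limit and can bias the average.

Penalization is one way to find such variants. \citet{Kang2016} placed a Lasso
penalty on the direct effects for individual-level data, and \citet{Rees2019}
did so for summary data. \citet{Windmeijer2019} showed that the Lasso can select
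the wrong set when the invalid instruments are strong. They replaced it by the
adaptive Lasso of \citet{Zou2006}, with weights built from the median estimator
of \citet{Han2008}. \citet{Qasim2026} developed the summary-data version,
MR-ALasso. Their main theoretical result, Proposition~3.1 of that paper, states
that MR-ALasso is selection consistent, and their Corollary~3.1 deduces the
oracle property of the refitted estimator.

The usual analysis of these estimators eliminates the causal effect and studies
the resulting regression for the direct effects. \citet{Qasim2026} take this
route and appeal to the argument of \citet{Zou2006} for the selection step. That
argument finds the limit distribution of the rescaled estimator through
epi-convergence \citep{Geyer1994,Knight2000} and then substitutes it into the
optimality conditions. It is written for a positive definite limiting Gram
matrix, so it has to be adapted here: eliminating the causal effect always makes
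the Gram matrix singular. \citet{Amann2018} prove selection consistency through
a smallest-eigenvalue bound and already allow $\lambda_n=o(n)$, but they also
assume full rank. The constructive method of \citet{Zhao2006} and
\citet{Wainwright2009} does allow singular designs. It inverts a block of the
Gram matrix to build a candidate solution, verifies that the candidate is
optimal, and then excludes solutions with a different support.

Another line of work treats observation-specific intercepts as outliers. An
$\ell_1$ penalty on such intercepts is known to reproduce the estimator of
\citet{Huber1964}; see \citet{Gannaz2007}, \citet{Antoniadis2007} and
\citet{She2011}. \citet{Kong2018} prove consistent outlier detection with an
adaptive penalty of this kind in linear regression. For instrumental variables,
\citet{Deaner2026} describes the probability limits of the Lasso and the
adaptive Lasso in terms of the instrument-specific ratios. That result
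determines which estimated direct effects tend to zero, whereas selection
consistency asks which of them equal zero.

In this paper, we prove the result of \citet{Qasim2026} by eliminating the
direct effects and keeping the causal effect. What remains is a one-dimensional
Huber equation for the ratio estimates. The reduction comes from the work just
cited, and reasoning from the sign of a location score goes back at least to
\citet{Huber1964}. Our contribution is a two-case bound on all the scores at an
arbitrary minimizer, which settles selection directly. We need no limit
distribution, matrix inverse, eigenvalue bound or candidate solution, and no
preliminary rate for the penalized estimator. None of the results cited above is
used as an input to the proof.

Section~\ref{sec:framework} sets out the model and the estimator.
Section~\ref{sec:results} states the finite-sample selection condition and its
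asymptotic consequences, and Section~\ref{sec:discussion} discusses their scope.
Complete proofs appear in the Supplementary Material that follows the
references.

\section{Two-Sample Summary-Data Framework}
\label{sec:framework}

\subsection{Summary-level model}

We use the model and notation of \citet{Qasim2026}. There are $J$ variants,
whose associations $\beta_{Xj}$ with the exposure and $\beta_{Yj}$ with the
outcome obey
\[
\beta_{Yj}=\theta\beta_{Xj}+\alpha_j,\qquad j=1,\dots,J.
\]
Here $\theta$ is the causal effect and $\alpha_j$ is the direct effect of
variant $j$. The invalid and valid sets are $\cA=\{j:\alpha_j\ne0\}$ and
$\cV=\{j:\alpha_j=0\}$. The number $J$ and all parameters stay fixed as the
sample sizes $n_X$ and $n=n_Y$ of the two studies grow.

\begin{assumption}
\label{as:data}
The estimates $\hat\beta_{Xj}\sim N(\beta_{Xj},\sigma_{Xj}^2)$ and
$\hat\beta_{Yj}\sim N(\beta_{Yj},\sigma_{Yj}^2)$ are mutually independent,
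$n_X/n\to\kappa\in(0,\infty)$, and the sampling variances are positive and
$O(n^{-1})$.
\end{assumption}

Write $\tilde w_j=\sigma_{Yj}^{-2}$. We use Assumption~\ref{as:data} only
through
\begin{equation}
\hat\beta_{Xj}-\beta_{Xj}=O_p(n^{-1/2}),\qquad
\hat\beta_{Yj}-\beta_{Yj}=O_p(n^{-1/2}),\qquad
1/\tilde w_j=O_p(n^{-1}).
\label{eq:rootn}
\end{equation}
The order of the variances is implicit in Assumption~1 of \citet{Qasim2026}.
Their estimates are least squares slopes, and their proof starts by drawing the
first two bounds in \eqref{eq:rootn} from that assumption. For normal estimates,
these bounds are equivalent to variances of order $O(n^{-1})$.

\subsection{The MR-ALasso estimator}

Let $\tilde\theta$ be an initial estimator of $\theta$, fix $\nu>0$, and put
\[
\tilde\alpha_j=\hat\beta_{Yj}-\tilde\theta\hat\beta_{Xj},\qquad
\omega_j=|\tilde\alpha_j|^{-\nu}.
\]
For $\lambda_n>0$, an MR-ALasso estimate
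$(\tAL,\hat{\boldsymbol\alpha}_{\mathrm{AL}})$ is any minimizer of
\begin{equation}
Q(t,\mathbf a)=\frac12\sum_{j=1}^J\tilde w_j
(\hat\beta_{Yj}-t\hat\beta_{Xj}-a_j)^2+\lambda_n\sum_{j=1}^J\omega_j|a_j|,
\label{eq:Q}
\end{equation}
and the variants it declares invalid form the set
$\widehat{\cA}_n=\{j:\aAL{j}\ne0\}$.

If $\tilde\alpha_j=0$, then $\omega_j=\infty$, which we read as the constraint
$a_j=0$, with $\infty\cdot0=0$. This case always occurs when $J$ is odd and
$\tilde\theta$ is the median ratio estimate. A minimizer exists as soon as some
$\hat\beta_{Xj}$ is nonzero, because $Q$ is then continuous and coercive on the
subspace defined by these constraints.

\section{Adaptive Penalization on the Ratio Scale}
\label{sec:results}

Suppose that $\cV$ is nonempty and that no $\hat\beta_{Xj}$ vanishes. To each
variant we attach a ratio estimate, a precision and a cap:
\[
\hat\theta_j=\frac{\hat\beta_{Yj}}{\hat\beta_{Xj}},\qquad
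v_j=\tilde w_j\hat\beta_{Xj}^2,\qquad
c_j=\lambda_n\omega_j|\hat\beta_{Xj}|.
\]
Let $I$ be the smallest closed interval containing the valid ratio estimates
$\{\hat\theta_j:j\in\cV\}$, and let $\Delta$ be its length. Choose an index $m$
that maximizes $v_j$, and set
\[
M=\sum_{k\in\cA}c_k+\Delta\sum_{j\ne m}v_j .
\]

At a minimizer of \eqref{eq:Q}, the score of variant $j$ turns out to be
$v_j(\hat\theta_j-\tAL)$ truncated to $[-c_j,c_j]$, and the variant can be
declared invalid only if its score reaches the cap. The number $M$ bounds every
score. Its first term is the largest total pull that the invalid variants can
exert, and its second term measures the disagreement among the valid ones. This
leads to the following deterministic statement.

\begin{theorem}
\label{thm:finite}
Suppose that
\begin{align}
M&<c_j &&\text{for all } j\in\cV, \label{eq:valid}\\
M/v_j+M/v_k&<|\hat\theta_j-\hat\theta_k|
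&&\text{for all } j\in\cV,\ k\in\cA. \label{eq:invalid}
\end{align}
Then $\widehat{\cA}_n=\cA$ for every minimizer of \eqref{eq:Q}.
\end{theorem}

See Section~\ref{proof:finite} of the Supplementary Material for the proof.

\subsection{Selection consistency of MR-ALasso}

We next show that \eqref{eq:valid} and \eqref{eq:invalid} hold with high
probability in large samples.

\begin{assumption}
\label{as:structure}
(i) $|\cA|<J/2$. (ii) $\beta_{Xj}\ne0$ for every $j$.
\end{assumption}

This is equivalent to Assumption~2 of \citet{Qasim2026}, since finitely many
fixed nonzero parameters are automatically bounded away from zero. Their
remaining hypothesis on the design concerns the Gram matrix
\[
\Cn=\mathbf S-\frac{\mathbf S\bX\bX^\top\mathbf S}{\bX^\top\mathbf S\bX},
\qquad \mathbf S=\operatorname{diag}(\tilde w_1,\dots,\tilde w_J),
\]
where $\bX=(\hat\beta_{X1},\dots,\hat\beta_{XJ})^\top$. We need only an upper
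bound on its diagonal.

\begin{proposition}
\label{prop:main}
Let Assumptions~\ref{as:data} and~\ref{as:structure} hold. Suppose that
$\tilde\theta-\theta=O_p(n^{-1/2})$, that the diagonal entries of $\Cn$ are
$O_p(n)$, and that
\begin{equation}
\lambda_n=o(n),\qquad n^{(\nu-1)/2}\lambda_n\to\infty.
\label{eq:tuning}
\end{equation}
Then, with probability tending to one, every minimizer of \eqref{eq:Q} satisfies
$\widehat{\cA}_n=\cA$.
\end{proposition}

See Section~\ref{proof:main} of the Supplementary Material for the proof.

Proposition~3.1 of \citet{Qasim2026} is the special case in which
$\lambda_n=o(\sqrt n)$ and $n^{-1}\Cn$ converges in probability to a matrix
$\mathbf C$ with $\mathbf C_{\cA\cA}$ positive definite. Our condition on $\Cn$
is automatic in the usual situation $\tilde w_j=O(n)$, because
$0\le(\Cn)_{jj}\le\tilde w_j$.

The condition on $\tilde\theta$ holds for the median ratio estimate, by a known
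argument \citep{Han2008,Windmeijer2019,Deaner2026}. More than half of the ratio
estimates lie in $I$, so every median lies in $I$, and both endpoints of $I$ are
$\theta+O_p(n^{-1/2})$ by \eqref{eq:rootn}. Once a root-$n$ consistent
$\tilde\theta$ is given, our proof uses Assumption~\ref{as:structure}(i) only to
ensure that $\cV$ is nonempty.

Finally, let $\tor=\sum_{j\in\cV}v_j\hat\theta_j/\sum_{j\in\cV}v_j$ be the IVW
estimator on the true valid set, and let $\hat\theta_{\text{post-AL}}$ be the
same average over the complement of $\widehat{\cA}_n$.

\begin{corollary}
\label{cor:oracle}
In the setting of Proposition~\ref{prop:main},
\[
P(\hat\theta_{\textup{post-AL}}=\tor)\to1
\qquad\text{and}\qquad
\tAL-\tor=O_p(\lambda_n/n).
\]
\end{corollary}

See Section~\ref{proof:oracle} of the Supplementary Material for the proof.

The first assertion contains Corollary~3.1 of \citet{Qasim2026}. The second
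explains the role of their stronger condition $\lambda_n=o(\sqrt n)$. It makes
the shrinkage error of $\tAL$ itself $o_p(n^{-1/2})$, but it is needed neither
for selection nor for the refitted estimator.

\section{Discussion}
\label{sec:discussion}

Selection consistency of MR-ALasso comes down to a comparison of three sizes.
All scores are $O_p(\sqrt n+\lambda_n)$. To be declared invalid, a valid variant
would need a score of order at least $\lambda_n n^{\nu/2}$. For an invalid
variant to be retained alongside a valid one, one of the two would need a score
of order at least $n$. Condition \eqref{eq:tuning} says precisely that
$\sqrt n+\lambda_n$ is negligible compared with both.

The sampling model enters only through \eqref{eq:rootn}. The conclusions
therefore remain true for non-normal estimates, overlapping samples and
estimated weights $\tilde w_j$, provided that \eqref{eq:rootn} and the other
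hypotheses of Proposition~\ref{prop:main} hold. Since Theorem~\ref{thm:finite}
is deterministic, $\lambda_n$ may also depend on the data, as long as
\eqref{eq:tuning} holds in probability.

The argument has limits. First, it uses the fact that $\theta$ is a scalar and
$\mathbf S$ is diagonal, so it does not replace the general theory for several
exposures or non-diagonal weighting. Second, like the result of
\citet{Qasim2026}, Proposition~\ref{prop:main} concerns a fixed number of
variants with fixed effects. It gives no uniform guarantee for weak instruments
or for direct effects near zero. Third, we make no claim that the heterogeneity
stopping rule used in practice satisfies \eqref{eq:tuning}.

\newpage
\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section*{Supplementary Material}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:finite}}
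\label{proof:finite}

\begin{proof}
In the variables $b_j=a_j/\hat\beta_{Xj}$, the criterion is
\[
Q=\sum_{j=1}^J\Bigl\{\tfrac12v_j(\hat\theta_j-t-b_j)^2+c_j|b_j|\Bigr\}.
\]
Fix any minimizer $(\tAL,\hat{\mathbf b})$. Put $d_j=\hat\theta_j-\tAL$, and
define the scores $g_j=v_j(d_j-\hat b_j)$. Minimizing the $j$th summand over
$b_j$ gives $\hat b_j=\sgn(d_j)\max\{|d_j|-c_j/v_j,\,0\}$, also when
$c_j=\infty$. This formula and the equation $\partial Q/\partial t=0$ give
\begin{equation}
g_j=\sgn(d_j)\min\{v_j|d_j|,\,c_j\},\qquad \sum_{j=1}^Jg_j=0.
\label{eq:scores}
\end{equation}

We claim that $|g_j|\le M$ for every $j$. For $k\in\cA$ we have
$|g_k|\le c_k\le M$. For the valid variants there are two cases.
\begin{itemize}
\item If $\tAL\notin I$, the valid scores all have the same sign, so
\[
\sum_{j\in\cV}|g_j|=\Bigl|\sum_{k\in\cA}g_k\Bigr|\le\sum_{k\in\cA}c_k\le M.
\]
\item If $\tAL\in I$, then $|g_j|\le v_j\Delta$ for $j\in\cV$. Hence
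$\sum_{j\ne m}|g_j|\le M$, and this also bounds the remaining score
$g_m=-\sum_{j\ne m}g_j$.
\end{itemize}

For $j\in\cV$, the claim and \eqref{eq:valid} give $|g_j|<c_j$. Thus
$v_j|d_j|<c_j$, and $\hat b_j=0$. If also $\hat b_k=0$ for some $k\in\cA$, then
for any $j\in\cV$,
\[
|\hat\theta_j-\hat\theta_k|=|d_j-d_k|=|g_j/v_j-g_k/v_k|\le M/v_j+M/v_k,
\]
contrary to \eqref{eq:invalid}. Therefore $\widehat{\cA}_n=\cA$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{proof:main}

\begin{proof}
By \eqref{eq:rootn} and Assumption~\ref{as:structure}(ii), all the
$\hat\beta_{Xj}$ are nonzero with probability tending to one. Using also the
rate of $\tilde\theta$, we have for every $j$
\[
\hat\theta_j=\theta+\frac{\alpha_j}{\beta_{Xj}}+O_p(n^{-1/2}),\qquad
\tilde\alpha_j=\alpha_j+O_p(n^{-1/2}),\qquad
\frac1{v_j}=O_p(n^{-1}).
\]
Hence $\Delta=O_p(n^{-1/2})$, $c_k=O_p(\lambda_n)$ for $k\in\cA$, and
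$1/c_j=O_p(n^{-\nu/2}/\lambda_n)$ for $j\in\cV$. Since $v_m$ is the largest
precision,
\[
\sum_{j\ne m}v_j\le\sum_jv_j-\frac{\sum_jv_j^2}{\sum_jv_j}
=\sum_j\hat\beta_{Xj}^2(\Cn)_{jj}=O_p(n).
\]
Thus $M=O_p(\lambda_n+\sqrt n)$, and \eqref{eq:tuning} gives
\begin{align*}
M/c_j&=O_p\bigl(n^{-\nu/2}+n^{(1-\nu)/2}/\lambda_n\bigr)=o_p(1)
&&\text{for } j\in\cV,\\
M/v_j&=O_p\bigl(\lambda_n/n+n^{-1/2}\bigr)=o_p(1)
&&\text{for all } j.
\end{align*}
On the other hand,
$|\hat\theta_j-\hat\theta_k|\xrightarrow{p}|\alpha_k/\beta_{Xk}|>0$ for
$j\in\cV$ and $k\in\cA$. The finitely many inequalities \eqref{eq:valid} and
\eqref{eq:invalid} therefore hold together with probability tending to one, and
Theorem~\ref{thm:finite} applies.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:oracle}}
\label{proof:oracle}

\begin{proof}
Work on the event $\widehat{\cA}_n=\cA$, whose probability tends to one. There
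$\hat\theta_{\text{post-AL}}=\tor$ by definition. Moreover,
$g_j=v_j(\hat\theta_j-\tAL)$ for $j\in\cV$, so \eqref{eq:scores} and the rates
in Section~\ref{proof:main} give
\[
|\tor-\tAL|=\frac{\bigl|\sum_{j\in\cV}g_j\bigr|}{\sum_{j\in\cV}v_j}
\le\frac{\sum_{k\in\cA}c_k}{\sum_{j\in\cV}v_j}=O_p(\lambda_n/n).\qedhere
\]
\end{proof}

\section{Two auxiliary identities}

\citet{Qasim2026} also state two identities, as their Theorems~3.1 and~3.2.
Neither is used above. We verify them for completeness and claim no novelty for
these calculations.

The first says that minimizing \eqref{eq:Q} over $t$ leaves the loss
$\frac12\mathbf u^\top\Cn\mathbf u$, where $\mathbf u=\bY-\mathbf a$ and
$\bY=(\hat\beta_{Y1},\dots,\hat\beta_{YJ})^\top$. With
$q=\bX^\top\mathbf S\bX$, it follows by completing the square:
\[
(\mathbf u-t\bX)^\top\mathbf S(\mathbf u-t\bX)
=\mathbf u^\top\Cn\mathbf u+q\bigl(t-\bX^\top\mathbf S\mathbf u/q\bigr)^2 .
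\]

The second is a conditional form of Efron's variance formula for bootstrap
smoothing.\footnote{B.~Efron (2014), Estimation and accuracy after model
selection, \emph{Journal of the American Statistical Association}, 109,
991--1007.} Let $\mathbf W\sim\mathrm{Multinomial}(J;p)$, let $T$ be a real
function on a fixed nonempty set $\mathcal R$ of count vectors, and put
$F(p)=E_p\{T(\mathbf W)\mid\mathbf W\in\mathcal R\}$. Let $\dot F_j$ be the
derivative of $F$ at $p_0=(1/J,\dots,1/J)$ in the direction $\delta_j-p_0$,
where $\delta_j$ is the $j$th unit vector. The identity evaluates the
delta-method variance as
\[
J^{-2}\sum_{j=1}^J\dot F_j^2
=\sum_{j=1}^J
\bigl[\mathrm{Cov}_{p_0}\{W_j,T(\mathbf W)\mid\mathcal R\}\bigr]^2 .
\]
To see this, write $F=\sum_{\mathcal R}T\pi_p/\sum_{\mathcal R}\pi_p$ with
$\pi_p(\mathbf w)=\prod_jp_j^{w_j}/w_j!$. This expression is defined for all
positive $p$ and is unchanged when $p$ is rescaled, so
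$\dot F_j=\partial_jF(p_0)$. Since $\partial_j\pi_p=(w_j/p_j)\pi_p$, the
quotient rule gives
$\partial_jF(p_0)=J\,\mathrm{Cov}_{p_0}\{W_j,T(\mathbf W)\mid\mathcal R\}$, as
required.

\end{document}
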